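# Reconstructing Mixtures of Bernoulli Product Distributions with One Query per Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of $r$ Bernoulli product distributions on $n$ variables has about $nr$ parameters. Agarwal, Dutta & Bläser (2026) recover generic fixed-precision parameters exactly from $O(nr^2)$ evaluations of the probability generating polynomial, provided that $r\le (n-1)/4$. We give a deterministic polynomial-time algorithm that uses $(1+o(1))\,nr$ evaluations and works for every $r\le 2^n/n^{C}$, where $C$ is an absolute constant. This range is within a factor $\mathrm{poly}(n)$ of the identifiability threshold. The number of answer bits read is optimal up to a constant factor. The weights are arbitrary, and genericity is required only of the last five bits of the marginals. The algorithm recovers the parameters from the least significant bit upwards, using the fact that modulo a small power of two each component is confined to a small Hamming ball.

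## 1. Introduction

In a mixture of product distributions, the observed coordinates become independent once a hidden label is fixed. The model goes back to latent class analysis and is a standard test case for methods that recover hidden structure from moments. Agarwal et al. (2026) studied a learner that can evaluate the *probability generating polynomial* (PGP) of the mixture, for example through a probabilistic generating circuit. They showed that the number of evaluations can be linear in the dimension $n$. Their bound is quadratic in the number $r$ of components. It also needs $r<n$, although mixtures with exponentially many components are identifiable.

**Guiding Question.** *Can a mixture be reconstructed efficiently with about one query per parameter, even when it has far more components than variables?*

We show that it can.

**Model.** The oracle returns the exact value, at a rational point of our choice, of

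$$f(x)=\sum_{i=1}^r\mu_i\prod_{j=1}^n\big((1-p_{ij})x_j+p_{ij}\big).\tag{1}$$

As in Agarwal et al. (2026, Remark 1.4 and Section 4.4), the parameters have a fixed precision of $\gamma$ bits. With $Q=2^\gamma$ and $\gamma\ge5$, we write

$$\mu_i=w_i/Q,\qquad p_{ij}=a_{ij}/Q,\qquad w_i\in\{1,\dots,Q\},\quad a_{ij}\in\{0,\dots,Q-1\}.$$

The learner knows $n,r,\gamma$ and must output the parameters up to the order of the components.

**Why count bits as well as queries?** At fixed precision, one evaluation at an enormous point can encode many ordinary evaluations. A query bound is therefore meaningful only if the answers used are short. Every answer we request is a known multiple of an integer, and we also count the binary digits of these integers that the algorithm reads.

### 1.1. Our results

**Theorem 1.1.** *There are absolute constants $C,\kappa,n_0>0$ and a deterministic algorithm with the following property. Let $n\ge n_0$, $1\le r\le 2^n/n^C$ and $0<\varepsilon\le1$. There is a set $\mathcal E\subseteq(\mathbb Z/32)^{r\times n}$ of density at most $2^{-\kappa\varepsilon n}$ such that the algorithm exactly reconstructs every mixture (1) with $(a_{ij}\bmod 32)\notin\mathcal E$. It makes at most*

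$$(1+\varepsilon)\,nr+O(r\log^2 n)$$

*queries, reads $O(nr\gamma)$ bits of the answers in total, and uses $\mathrm{poly}(n,r,\gamma)$ bit operations.*

Taking $\varepsilon=n^{-1/2}$ gives $(1+o(1))nr$ queries. This is asymptotic to the number $r(n+1)-1$ of free parameters. A counting argument shows that the bit bound is tight.

**Proposition 1.2.** *Let $r\le2^n$, fix the weights, and choose the $a_{ij}$ uniformly and independently. Any algorithm that reconstructs the mixture with probability at least $1/2$ reads at least $nr(\gamma-1)-1$ answer bits in the worst case. In particular, it makes $\Omega(nr)$ queries if it reads $O(\gamma)$ bits per query on average.*

*Remark* 1.3. Each query marginalizes all but $O(\log 2r)$ variables.

*Remark* 1.4. The theorem is asymptotic. Our proof takes $C=212$, and we have not optimized any constant. The algorithm relies on exact answers and fixed precision. We make no claim about noisy oracles or irrational parameters.

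**Genericity.** We use "generic" in the counting sense: the theorem covers all but a $2^{-\kappa\varepsilon n}$ fraction of the marginals, for all weights simultaneously. It also holds when the last five bits of each marginal are random and an adversary then chooses all other bits and the weights. The set $\mathcal E$ is defined by congruences rather than polynomial equations, so its density decreases with $n$ and not with $\gamma$.

### 1.2. Related works

**Determinantal methods.** The strongest earlier query bound we know of follows from Anderson (1954), Gibson (1955) and Madansky (1960), although they did not state it as one. Choose $r$ multilinear monomials, including $1$, on each of two disjoint sets of variables. Let $M_1,M_2$ be their evaluation matrices at the $r$ components, and let $j$ be one more variable. Then $2r^2$ moments give

$$M_1\,\mathrm{diag}(\mu_i)\,M_2^\top\quad\text{and}\quad M_1\,\mathrm{diag}(\mu_ip_{ij})\,M_2^\top.$$

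Generically, an eigendecomposition recovers $M_1,M_2$ and $\mu$. Every remaining variable then costs $r$ moments. This gives at most $2r^2+nr$ queries for $r\le2^{\lfloor(n-1)/2\rfloor}$. For $r\le(n+1)/2$ one can use monomials of degree at most one, and the count becomes $r(n+1)$. Methods that recover tensors from a few contractions or slices, such as that of Shah et al. (2015), also pass through rank-$r$ matrices and so use at least $r^2$ values.

**A tensor decomposition viewpoint.** The mixture is a $2\times\dots\times2$ tensor of rank at most $r$. It is generically identifiable essentially up to the dimension bound $r=2^n/(n+1)$ (Bocci et al., 2013; Casarotti & Mella, 2019), but these proofs give no efficient algorithm. The flattening-based algorithms of Johnston et al. (2022) and Kothari et al. (2024), applied after grouping the variables, reach $r$ of order $2^{n/2}$. Sivan (2026) decomposes tensors under the Kruskal and Lovitz–Petrov conditions in polynomial time. For orders three and four, Jha et al. (2026) pass the spectral threshold at the cost of superpolynomial time. These algorithms take the whole tensor as input.

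### 1.3. Our perspective and comparison

| Method | Range | Queries |
|---|---|---|
| Agarwal et al. (2026) | $r\le(n-1)/4$ | $O(nr^2)$ |
| Determinantal | $r\le(n+1)/2$ | $r(n+1)$ |
| Determinantal | $r\le2^{\lfloor(n-1)/2\rfloor}$ | $2r^2+nr$ |
| Theorem 1.1 | $r\le2^n/n^C$ | $(1+o(1))nr$ |

For $r=O(n)$, an $O(nr)$ bound is thus classical, and it holds for generic real parameters. Our contribution is for larger $r$. We remove the $r^2$ term and keep one query per parameter up to $r=2^n/\mathrm{poly}(n)$.

Several ingredients come from earlier work.

- Restriction to small blocks follows Agarwal et al. (2026), and extension by linear systems is part of the determinantal method. Our local decoder adapts that method's eigenvector step to $\mathbb Z/2^N$.
- Disjoint Hamming balls were used to compute dimensions of secant varieties by Catalisano et al. (2002) and Draisma (2008). We use a 2-adic form of this picture algorithmically.
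- Hensel lifting has been applied to tensor decompositions found modulo 2 (e.g. Kauers & Moosbauer, 2023).
- We use sparse interpolation in the style of BCH decoding (Massey, 1969; Ben-Or & Tiwari, 1988), and a standard variant of the majority vote of Boyer & Moore (1991).

## 2. Proof idea and algorithm overview

We restrict to a block of $m=\log r+O(\log\log 4r)$ variables. One query returns any chosen entry of the integer array

$$T(z)=\sum_i w_i\prod_{j:\,z_j=1}a_{ij}\prod_{j:\,z_j=0}(1-a_{ij}),\qquad z\in\{0,1\}^m.$$

Exactly one of $a$ and $1-a$ is odd. Hence the $i$-th summand is divisible by $2^t$ at Hamming distance $t$ from its *center* $c_i=a_i\bmod2$.

Suppose first that the weights are odd and the centers are at pairwise distance at least 3. Then $T\bmod2$ is the indicator of the centers. If every component is known modulo $2^k$, its error modulo $2^{k+1}$ lies in the ball of radius one around its center. These balls are disjoint, so we can read off one more bit of every component. The same $r(m+1)$ entries serve for all $k$. Two issues remain.

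**(1) Centers collide and weights may be even.** At our density some centers coincide, and a component is invisible until the modulus exceeds the power of two dividing its weight. However, nearby centers form only small clusters. We decode a cluster with a loss of constantly many bits. Looking a constant distance further out regains these bits, so the loss does not accumulate.

**(2) We cannot read the whole array.** We predict the next bit of $T$ from the bits already known, and query the radius-one balls around the centers found so far. The prediction is then wrong at only $O(r)$ points. We locate these from syndromes computed on small subcubes. One set of syndrome queries serves every bit position.

**Stitching across blocks.** A solved block determines any other variable with $r$ queries. We solve several blocks and let them check one another, which makes the exceptional set exponentially small.

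## 3. Small restrictions keep the components apart

Logarithms are to base 2. We write $v(u)$ for the exponent of 2 in an integer $u$, with $v(0)=\infty$, and put $v_i=v(w_i)\le\gamma$. Congruences modulo $2^k$ with $k\le0$ are vacuous.

### 3.1. Small restriction

For $g\in\mathbb Z[y_1,\dots,y_n]$, let $L(g)=\sum_iw_i\,g(a_i)$.

**Lemma 3.1.** *One query gives $L(\prod_jg_j)$ whenever each $g_j$ is $y_j$ or $1+\beta_jy_j$ with $\beta_j\in\mathbb Z$.*

*Proof.* The factor $(1-p_{ij})x_j+p_{ij}$ equals $a_{ij}/Q$ at $x_j=0$. It equals $(1+\beta_ja_{ij})/(1+Q\beta_j)$ at $x_j=1/(1+Q\beta_j)$. The denominators are known and nonzero. ∎

Fix $h=21$, $C=10h+2$, and a sufficiently large constant $n_0$. Let $m$ be the least integer with $m\ge n_0$ and $r\le2^m/m^C$. Then $m\le n$, and minimality gives

$$2^m/m^C=O(r).\tag{2}$$

In particular, $2^m$ is polynomial in $r$. Until Section 4.4 we work on one block of $m$ variables, renamed $[m]$, and $a_i$ denotes the restriction to this block. The Hamming ball $B(c,t)\subseteq\{0,1\}^m$ has at most $m^t$ points for $t\ge2$.

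Put $\chi_1(y)=y$, $\chi_0(y)=1-y$ and $\chi_z=\prod_j\chi_{z_j}(y_j)$. For $a\in\mathbb Z^m$, let $P(a)$ be the array $z\mapsto\chi_z(a)$. An *atom* is an array $wP(a)$ with $w\in\mathbb Z$, stored as the pair $(w,a)$. Its *center* is $a\bmod2$. We set

$$T_i=w_iP(a_i),\qquad c_i=a_i\bmod 2,\qquad T=\sum_iT_i.$$

By Lemma 3.1, each entry $T(z)=L(\chi_z)$ costs one query.

For an array $S$ and a multilinear $g\in\mathbb Z[y]$, put $S[g]=\sum_zg(z)S(z)$. Since $g=\sum_zg(z)\chi_z$, we have $(wP(a))[g]=w\,g(a)$.

**Lemma 3.2.** *Let $U=wP(a)$ have center $c$, and let $U'=w'P(a')$.*

1. *We have $v(U(z))\ge v(w)+\mathrm{dist}(z,c)$, with equality at $z=c$.*
2. *Modulo $2^k$, we have $U\equiv U'$ if and only if $w\equiv w'$ and $w(a-a')\equiv0$.*
3. *If $U\equiv U'\not\equiv0\pmod{2^k}$, then $U'$ has center $c$, and $v(U(z)-U'(z))\ge k+\mathrm{dist}(z,c)-1$.*

*Proof.* The factor $\chi_{z_j}(a_j)$ is odd exactly when $z_j=c_j$. This gives part 1.

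For "only if" in part 2, apply both arrays to $1$ and to each $y_j$. For "if", use the telescoping identity

$$U(z)-U'(z)=(w-w')\chi_z(a')+\sum_j\pm\, w(a_j-a_j')\prod_{l<j}\chi_{z_l}(a'_l)\prod_{l>j}\chi_{z_l}(a_l).$$

In part 3 we have $v(w)<k$, so part 2 gives $a\equiv a'\pmod2$. Every product of $\chi$'s in the identity then has at least $\mathrm{dist}(z,c)-1$ even factors. ∎

### 3.2. Good blocks

Join $i$ and $i'$ when $\mathrm{dist}(c_i,c_{i'})\le6h$. The connected components of this graph on $[r]$ are the *clusters*. An index is *lonely* if its cluster is a singleton, and *crowded* otherwise. For a cluster $\mathcal C$, let $W(\mathcal C)$ be the set of coordinates on which its centers do not all agree. Define

$$F=\{c_1,\dots,c_r\}\ \cup\bigcup_{i\text{ crowded}}B(c_i,2h).$$

Fix a partition $[m]=A_1\cup A_2\cup A_3$ into parts of size at least $\lfloor m/3\rfloor$. Put $d=\lceil2C\log m\rceil\le m$ and $\lambda=2^d/m^C\ge m^C$. A *cell* is a subcube obtained by fixing the last $m-d$ coordinates.

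**Definition 3.3.** The block is *good* if the following two conditions hold.

- **(G1)** For every cluster $\mathcal C$, every $i\in\mathcal C$ and every $q\in\{1,2,3\}$, there is an integer affine form $\psi_i^q$ in the variables $A_q\setminus W(\mathcal C)$ with $\psi_i^q(a_{i'})\equiv16\,\delta_{ii'}\pmod{32}$ for all $i'\in\mathcal C$.
- **(G2)** Every cell contains at most $7\lambda$ points of $F$.

Goodness depends only on the residues $a_{ij}\bmod32$.

**Proposition 3.4.** *For uniformly random residues, the block is good with probability at least $1-2^{-m/4}$.*

The proof is in Appendix A. We record two consequences of goodness. By (G2) and (2),

$$|F|\le7\lambda\,2^{m-d}=O(r).\tag{3}$$

Next, the matrix $(\psi^q_i(a_{i'}))_{i,i'\in\mathcal C}$ is 16 times an integer matrix of odd determinant. Put $K^*=2\gamma+22$. After replacing the forms by integer combinations of them, we may assume

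$$\psi_i^q(a_{i'})\equiv16\,\delta_{ii'}\pmod{2^{K^*}}\qquad(i,i'\in\mathcal C).\tag{4}$$

Clusters, the set $F$ and these forms appear only in the analysis.

## 4. Lifting methods to recover parameters

In Sections 4.1–4.3 the block is assumed good. A *$k$-list* is an unordered list containing one atom $U_i\equiv T_i\pmod{2^k}$ for each $i$ with $v_i<k$, and nothing else. These indices are called *listed*. For the others we put $U_i=0$. For $k\le0$ the list is empty.

The algorithm runs in stages $K=0,\dots,K^*-1$, and we always write $k=K-h$. Stage $K$ starts with $T\bmod2^K$ and a $k$-list. It ends with $T\bmod2^{K+1}$ and a $(k+1)$-list.

### 4.1. Splitting the residual

Put $D_i=T_i-U_i$ and $D=\sum_iD_i$. Then $D\equiv0\pmod{2^k}$, and Lemma 3.2 gives

$$v(D_i(z))\ge k+\mathrm{dist}(z,c_i)-1.\tag{5}$$

Thus $D_i\bmod2^K$ is supported in $B(c_i,h)$.

The algorithm knows $D\bmod 2^K$. Let $Z$ be its support together with the centers of the listed atoms, so that $Z\subseteq\bigcup_iB(c_i,h)$. Join points of $Z$ at distance at most $4h$, and call the connected components *patches*. For each patch $\Gamma$, compute

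$$S_\Gamma=D\cdot\mathbf 1_\Gamma+\sum_{i\text{ listed},\ c_i\in\Gamma}U_i\pmod{2^K}.$$

**Lemma 4.1.** *Let $N=K-4$, and let $G(\Gamma)$ be the set of $i$ with $v_i<N$ and $B(c_i,h)\cap\Gamma\neq\emptyset$. Every $i$ with $v_i<N$ lies in exactly one $G(\Gamma)$. For listed $i$, this is the one with $c_i\in\Gamma$. Each $G(\Gamma)$ is contained in a cluster, and*

$$S_\Gamma\equiv\sum_{i\in G(\Gamma)}T_i\pmod{2^N}.$$

The proof, in Appendix B, must rule out cancellations that hide a component.

### 4.2. Reconstructing the parameters

**Lemma 4.2.** *Let $k\ge0$ and $N=K-4=k+17$, and let $G$ be a subset of a cluster. Suppose we are given an array $S\equiv\sum_{i\in G}T_i\pmod{2^N}$ and the atoms of the listed members of $G$. In time $\mathrm{poly}(2^m,\gamma)$ we can compute a list consisting of exactly one atom congruent to $T_i$ modulo $2^{k+1}$ for each $i\in G$ with $v_i\le k$.*

The proof is in Appendix C. By Lemma 4.1, applying Lemma 4.2 to every patch produces a $(k+1)$-list. This step makes no queries.

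### 4.3. Extracting the next bit

Call a patch $\Gamma$ *simple* if at most one listed atom has its center in $\Gamma$ and, modulo $2^K$, the array $S_\Gamma$ is congruent to an atom $V_\Gamma\not\equiv0$. By Lemma 3.2(2), we can test this by setting $w=S_\Gamma[1]$, solving $wa_j\equiv S_\Gamma[y_j]$, and comparing $wP(a)$ with $S_\Gamma$.

For a simple patch, let $U_\Gamma$ be its listed atom, or $0$ if it has none. Using the old $k$-list, form the prediction

$$\widehat T=\sum_iU_i+\sum_{\Gamma\text{ simple}}(V_\Gamma-U_\Gamma).$$

Let $\Pi$ be the union of the radius-one balls around the centers of the atoms $V_\Gamma$.

**Lemma 4.3.** *We have $T\equiv\widehat T\pmod{2^{K+1}}$ outside $\Pi\cup F$. Moreover, $\Pi\subseteq F\cup\bigcup_iB(c_i,1)$.*

**Lemma 4.4.** *There is a fixed set of $O(rd^2)$ queries, each needed only modulo $2^{K^*+d^2}$, with the following property. For any $K<K^*$, suppose we know $T\bmod2^K$ and an array congruent to $T$ modulo $2^{K+1}$ outside $F$. Then we can compute $T\bmod2^{K+1}$ in time $\mathrm{poly}(2^m,\gamma)$, without knowing $F$.*

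These lemmas are proved in Appendices D and E.

---

**Algorithm 1** Solving one block

1. Make the queries of Lemma 4.4. Start with the empty list.
2. For $K=0,\dots,K^*-1$, with $k=K-h$:
   - Compute the patches, the arrays $S_\Gamma$, the prediction $\widehat T$ and the set $\Pi$.
   - Overwrite $\widehat T$ on $\Pi$ by $T\bmod 2^{K^*}$, querying only entries not queried before.
   - Obtain $T\bmod2^{K+1}$ from Lemma 4.4.
   - If $k\ge0$, obtain a $(k+1)$-list by applying Lemma 4.2 to every patch.
3. For each atom $(w,a)$ of the final list, output $(w\bmod2Q,\ a\bmod Q)$.

---

**Proposition 4.5.** *On a good block, Algorithm 1 outputs the pairs $(w_i,a_i)$ in time $\mathrm{poly}(r,\gamma)$. It makes at most $rm+C_1r\log^2m$ queries, for an absolute constant $C_1$.*

*Proof.* The invariant is vacuous at $K=0$, and Lemmas 4.1–4.4 preserve it. The final list is a $(2\gamma+1)$-list. Since $v_i\le\gamma$, every index is listed. By Lemma 3.2(2), its atom gives $w_i$ modulo $2^{2\gamma+1}$ and $a_i$ modulo $2^{\gamma+1}$, so the output is exact.

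By Lemma 4.3, all entries queried in step 2 lie in $F\cup\bigcup_iB(c_i,1)$. This set does not depend on $K$, and it has $rm+O(r)$ points by (3). Step 1 adds $O(r\log^2m)$ queries. There are $O(\gamma)$ stages, each taking time $\mathrm{poly}(2^m,\gamma)$. ∎

### 4.4. Query and running time analysis

On an arbitrary block, we stop Algorithm 1 if a step is undefined or a bound of Proposition 4.5 would be exceeded. Appendix F proves the following.

**Lemma 4.6.** *Suppose Algorithm 1 has been run on $b$ disjoint blocks, more than half of which are good. Then all parameters can be recovered in polynomial time with at most $(b-1)mr+(n-m)r$ further queries, each needed only modulo $2^{K^*}$.*

Choose an absolute constant $C_2\ge2$ with $2m+C_1\log^2m\le C_2m$ for all $m$.

---

**Algorithm 2** Main algorithm

1. Set $b=1+\lfloor\varepsilon n/(C_2m)\rfloor$ and fix $b$ disjoint blocks of $m$ variables.
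2. Run Algorithm 1 on each block.
3. Recover all parameters by Lemma 4.6.

---

*Proof of Theorem 1.1.* The blocks exist: either $b=1$ and $m\le n$, or $bm\le2(b-1)m\le n$.

Let $\mathcal E$ be the set of residue matrices for which at least half of the blocks are not good. Disjoint blocks are independent. By Proposition 3.4, the density of $\mathcal E$ is at most

$$2^b\,2^{-mb/8}\le2^{-mb/16}\le2^{-\varepsilon n/(16C_2)}.$$

Outside $\mathcal E$, Algorithm 2 is correct by Lemma 4.6, and it runs in polynomial time. Its number of queries is at most

$$b(rm+C_1r\log^2m)+(b-1)mr+(n-m)r\ \le\ nr+C_1r\log^2m+C_2(b-1)mr,$$

which is at most $(1+\varepsilon)nr+C_1r\log^2n$.

Finally, the $O(brd^2)$ queries of Lemma 4.4 are read to $O(\gamma+d^2)$ bits, and all others to $O(\gamma)$ bits. Since $d^4=O(m)$ and $bm\le n$, the total is $O(nr\gamma)$. ∎

### 4.5. Optimality of the precision used

*Proof of Proposition 1.2.* Fix the coins so that the algorithm succeeds on at least half of the $2^{nr\gamma}$ matrices. If it reads at most $t$ bits, it has at most $2^t$ possible outputs. Each output is correct for at most $r!\le2^{nr}$ matrices. Hence $2^{t+nr}\ge2^{nr\gamma-1}$. ∎

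## 5. Conclusion and future directions

Generic fixed-precision mixtures can be reconstructed in polynomial time with asymptotically one query per parameter, for all $r\le2^n/n^C$. Our argument uses the factor $n^C$ to keep clusters small and rare, and it is natural to ask whether $r=\Omega(2^n/n)$ can be reached. We also do not know whether $O(nr)$ queries suffice in polynomial time for $r\gg n$ when the parameters are generic reals, or when the low-order bits of the answers are noisy.

# A. Most blocks are good

We prove Proposition 3.4. The centers are independent and uniform in $\{0,1\}^m$, and $r/2^m\le m^{-C}$.

**Clusters are small.** Let $s=\lceil2m/\log m\rceil\le m$. A cluster with more than $s$ members contains a tree on $s+1$ indices. By Cayley's formula, the number of such trees is $\binom r{s+1}(s+1)^{s-1}\le(3r)^{s+1}$. Each is present with probability at most $(m^{6h}/2^m)^s$. So a cluster with more than $s$ members exists with probability at most

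$$3r\,(3m^{6h-C})^s\le3\cdot2^m\,m^{-s}\le3\cdot2^{-m}.$$

**Condition (G1).** Condition on centers for which every cluster has at most $s$ members. Every coordinate of $W(\mathcal C)$ changes along some edge of a spanning tree of $\mathcal C$. Hence $|W(\mathcal C)|\le6hs=o(m)$.

Fix $\mathcal C$ and $q$. The value vectors of the permitted affine forms make up a submodule $\Lambda\subseteq(\mathbb Z/32)^{\mathcal C}$. Every submodule equals its double annihilator under the standard pairing. So if $16\mathbf e_i\notin\Lambda$, there is $\beta\in(\mathbb Z/32)^{\mathcal C}$ that annihilates $\Lambda$ and has $\beta_i$ odd. In particular,

$$\sum_{i'\in\mathcal C}\beta_{i'}a_{i'j}\equiv0\pmod{32}\qquad\text{for all }j\in A_q\setminus W(\mathcal C).$$

Given its parity, each $a_{ij}$ is uniform on 16 residues. For a fixed $\beta$ with an odd entry, these congruences are therefore independent, and each has probability at most $1/16$. A union bound over $\mathcal C$, $q$ and $\beta$ shows that (G1) fails with probability at most

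$$2^m\cdot3\cdot32^s\cdot16^{-(\lfloor m/3\rfloor-6hs)}=2^{-m/3+o(m)}.$$

**Condition (G2).** Fix a cell. The expected number of indices whose center lies in it is at most $\lambda$. With $t_1=\lceil6\lambda\rceil$, the probability of at least $t_1$ such indices is at most $\lambda^{t_1}/t_1!\le2^{-t_1}$.

Let $\Omega$ be the set of points within distance $2h$ of the cell, so $|\Omega|\le2^dm^{2h}$. Suppose that all clusters have at most $m$ members, and that more than $\lambda/m^{2h}$ crowded indices have their center in $\Omega$. These indices meet at least $t_2=\lceil\lambda/m^{2h+1}\rceil$ clusters. Hence there are $t_2$ disjoint ordered pairs $(i,i')$ of distinct indices with $c_i\in\Omega$ and $\mathrm{dist}(c_i,c_{i'})\le6h$.

The expected number of ordered pairs with this property is at most

$$r^2\cdot\frac{2^dm^{2h}}{2^m}\cdot\frac{m^{6h}}{2^m}\le\nu:=\lambda m^{8h-C}.$$

Disjoint pairs are independent, so $t_2$ of them exist with probability at most $\nu^{t_2}/t_2!\le(3\nu/t_2)^{t_2}\le(3/m)^{t_2}$.

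Outside these events the cell contains at most $6\lambda+m^{2h}\cdot\lambda/m^{2h}=7\lambda$ points of $F$. Since $t_1,t_2\ge m^2$, the union bound over all cells contributes at most $2^{m+1-m^2}$.

The three contributions sum to at most $2^{-m/4}$ for $m\ge n_0$. ∎

# B. Patches isolate groups of components

We prove Lemma 4.1. Call $i$ *relevant* if $v_i<N=K-4$. Listed indices are relevant.

**Every relevant ball meets $Z$.** Let $i$ be relevant and let $\mathcal C$ be its cluster. If $B(c_i,h)$ contains a listed center, we are done. Assume it does not. In particular, $i$ is unlisted. Define

$$g=\psi_i^1\prod_{j\in W(\mathcal C)}\chi_{c_{ij}}(y_j).$$

This polynomial is multilinear, because $\psi_i^1$ avoids $W(\mathcal C)$.

If $z\in\{0,1\}^m$ and $g(z)\ne0$, then $z$ agrees with $c_i$ on $W(\mathcal C)$. All centers of $\mathcal C$ agree outside $W(\mathcal C)$. Therefore

$$\mathrm{dist}(z,c_{i'})=\mathrm{dist}(z,c_i)+\mathrm{dist}(c_i,c_{i'})\qquad(i'\in\mathcal C).$$

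Together with (5), this gives, for $i'\in\mathcal C$,

$$g(z)D_{i'}(z)\not\equiv0\pmod{2^K}\quad\Longrightarrow\quad z,\ c_{i'}\in B(c_i,h).\tag{6}$$

We now evaluate $D_{i'}[g]$ modulo $2^K$ for $i'\in\mathcal C$. If $i'$ is listed, it vanishes by (6) and our assumption. If $i'$ is unlisted, it equals $w_{i'}g(a_{i'})$. By (4), this vanishes for $i'\neq i$ and has valuation $v_i+4<K$ for $i'=i$.

Hence $\sum_{i'\in\mathcal C}D_{i'}[g]\not\equiv0$, and some $z$ satisfies $g(z)\sum_{i'\in\mathcal C}D_{i'}(z)\not\equiv0$. By (6), $z\in B(c_i,h)$. Centers of other clusters are more than $5h$ from $z$, so they contribute nothing to $D(z)\bmod 2^K$. Thus $z\in Z$.

**The groups.** Any two points of $Z\cap B(c_i,h)$ are within distance $2h$, so they lie in one patch. Each relevant $i$ is therefore in exactly one $G(\Gamma)$. If $i$ is listed, then $c_i\in Z$, so $c_i\in\Gamma$.

If the radius-$h$ balls of two relevant indices intersect, their points in $Z$ are within distance $4h$. The two indices then lie in the same group.

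Every point of $Z$ is within $h$ of some center. Centers within $h$ of equal or adjacent points of a patch are within $6h$ of each other. Following a path in $\Gamma$ shows that $G(\Gamma)$ lies in one cluster.

**The congruence.** It remains to show that $D\cdot\mathbf1_\Gamma\equiv\sum_{i\in G(\Gamma)}D_i\pmod{2^N}$. Fix $z$, and let $I$ be the set of relevant $i$ with $z\in B(c_i,h)$. Modulo $2^N$, only indices in $I$ can have $D_i(z)\not\equiv 0$. By the previous step, $I$ is either contained in $G(\Gamma)$ or disjoint from it.

- If $z\in\Gamma$, then $I\subseteq G(\Gamma)$, and both sides are $D(z)$.
- If $z\notin\Gamma$ and $I\cap G(\Gamma)=\emptyset$, both sides vanish.
- If $z\notin\Gamma$ and $\emptyset\ne I\subseteq G(\Gamma)$, then $z\notin Z$, since otherwise $z$ would lie in $\Gamma$. The right side is $D(z)\equiv0$, and the left side is $0$. ∎

# C. Decoding one group

We prove Lemma 4.2. Solutions of linear systems over $\mathbb Z/2^N$, and generators of kernels, sums and intersections of submodules, can be computed in polynomial time from integer Smith normal forms (Kannan & Bachem, 1979). All indices below belong to $G$.

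**Step 1: candidate values.** For $j\in A_3$, let $\Xi_j$ consist of the integers

$$u\qquad\text{and}\qquad a'_j+2^{k-v(w')}u,$$

where $0\le u<2^{17}$ and $(w',a')$ runs over the given atoms. For every $i$, some $\xi\in\Xi_j$ satisfies

$$\xi\equiv a_{ij}\pmod{32},\qquad w_i(a_{ij}-\xi)\equiv0\pmod{2^N}.\tag{7}$$

Indeed, if $i$ is unlisted then $v_i\ge k$, and we take $\xi\equiv a_{ij}\pmod{2^{17}}$. If $i$ is listed, its atom has $v(w')=v_i$ and $a_j'\equiv a_{ij}\pmod{2^{k-v_i}}$. We can then take $\xi\equiv a_{ij}\pmod{2^{k-v_i+17}}$.

**Step 2: approximate eigenspaces.** Let $E_{j,\xi}$ be the module of affine forms $\ell$ on $A_1$, with coefficients modulo $2^N$, such that

$$S[\ell\cdot g\cdot(y_j-\xi)]\equiv0\pmod{2^N}\quad\text{for every integer affine form }g\text{ on }A_2.$$

A *word* $\theta$ assigns a residue $\theta_j\in\mathbb Z/32$ to each $j$ in an initial segment of $A_3$. It *matches* $i$ if $a_{ij}\equiv\theta_j$ on that segment. Put

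$$E(\theta)=\bigcap_j\ \sum_{\xi\in\Xi_j,\ \xi\equiv\theta_j\ (\mathrm{mod}\ 32)}E_{j,\xi},$$

where $j$ runs over the segment. This module has two properties.

**(a)** *If $\theta$ matches $i$, then $\psi_i^1\in E(\theta)$.* For $\xi$ as in (7), equation (4) gives

$$S[\psi_i^1\cdot g\cdot(y_j-\xi)]\equiv16\,w_i\,g(a_i)(a_{ij}-\xi)\equiv0\pmod{2^N}.$$

**(b)** *If $\theta$ does not match $i$, then $w_i\ell(a_i)\equiv0\pmod{2^{k+9}}$ for all $\ell\in E(\theta)$.* Choose $j$ with $a_{ij}\not\equiv\theta_j$. By linearity we may assume $\ell\in E_{j,\xi}$ with $\xi\equiv\theta_j$. Taking $g=\psi_i^2$ gives

$$16\,w_i\ell(a_i)(a_{ij}-\xi)\equiv0\pmod{2^{k+17}}.$$

Since $v(a_{ij}-\xi)\le4$, the claim follows.

**Step 3: enumerating components.** Call $\theta$ *alive* if some $\ell\in E(\theta)$ has $S[\ell]\not\equiv0\pmod{2^{k+5}}$. This can be checked on generators.

By (b), an alive word matches some index, so at most $|G|$ words of each length are alive. Prefixes of alive words are alive. We can therefore find all alive words of full length by extending one coordinate at a time.

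A full word matches at most one index, because $\psi_i^3$ distinguishes $i$ from the others modulo 32. If $v_i\le k$, the full word of $i$ is alive by (a), since $S[\psi_i^1]\equiv16w_i$.

Repeat Steps 2 and 3 with $A_1$ and $A_2$ exchanged, and keep the full words that are alive in both runs. They correspond to distinct indices, which include every $i$ with $v_i\le k$.

**Step 4: reading an atom.** Let a kept word $\theta$ match $i$. Choose $\ell\in E(\theta)$ minimizing $v(S[\ell])$; some generator attains the minimum. Put $\alpha=\ell(a_i)$. By (b),

$$S[\ell]\equiv w_i\alpha,\qquad S[\ell y_j]\equiv w_i\alpha\,a_{ij}\pmod{2^{k+9}}\qquad(j\notin A_1).$$

Thus $v_i+v(\alpha)=v(S[\ell])\le k+4$. By (a), the module also contains $\psi_i^1$, and $v(S[\psi_i^1])=v_i+4<N$. Minimality gives $v(\alpha)\le4$.

For $j\notin A_1$, solve $S[\ell]\,\hat a_j\equiv S[\ell y_j]\pmod{2^{k+9}}$. The value $a_{ij}$ is a solution, and every solution satisfies

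$$w_i(\hat a_j-a_{ij})\equiv0\pmod{2^{k+5}}.\tag{8}$$

The exchanged run gives values $\hat a_j$ satisfying (8) for $j\in A_1$.

By (8), $w_i\ell(\hat a)\equiv w_i\alpha\not\equiv0\pmod{2^{k+5}}$, so $v(\ell(\hat a))=v(\alpha)\le4$. Now solve

$$\hat w\,\ell(\hat a)\equiv S[\ell]\pmod{2^{k+5}}.$$

The value $w_i$ is a solution, so every solution has $\hat w\equiv w_i\pmod{2^{k+1}}$. By Lemma 3.2(2), $\hat wP(\hat a)\equiv T_i\pmod{2^{k+1}}$. We output this atom unless $2^{k+1}$ divides $\hat w$, which happens exactly when $v_i>k$. ∎

# D. Errors of the prediction

We prove Lemma 4.3. Supports below are taken modulo $2^{K+1}$. We have

$$T-\widehat T=\sum_iD_i-\sum_{\Gamma\text{ simple}}(V_\Gamma-U_\Gamma).\tag{9}$$

**Lonely indices.** Let $i$ be lonely and put $\Gamma_i=Z\cap B(c_i,h)$. On $B(c_i,5h)$ we have $D\equiv D_i\pmod{2^K}$, and this ball contains no other center. So all points of $Z\setminus\Gamma_i$ are more than $4h$ from $\Gamma_i$.

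If $v_i\ge K$, then $\Gamma_i$ is empty, and $D_i=T_i$ is supported in $\{c_i\}\subseteq F$.

If $v_i<K$, then $c_i\in\Gamma_i$. The set $\Gamma_i$ is a patch with $S_{\Gamma_i}\equiv T_i\not\equiv0\pmod{2^K}$, so it is simple. The index $i$ and this patch together contribute $T_i-V_{\Gamma_i}$ to (9). By Lemma 3.2(3), $V_{\Gamma_i}$ has center $c_i$, and this contribution is supported in $B(c_i,1)\subseteq\Pi$.

**Crowded indices.** By (5), $D_i$ is supported in $B(c_i,h+1)\subseteq F$.

**The remaining simple patches.** Every point of such a patch $\Gamma$ is within $h$ of a crowded center. Since $D\equiv0\pmod{2^k}$, we have $V_\Gamma\equiv U_\Gamma\pmod{2^k}$.

If $U_\Gamma=U_i$ is a listed atom, then $i$ is crowded. By Lemma 3.2(3), $V_\Gamma$ has center $c_i$, and $V_\Gamma-U_i$ is supported in $B(c_i,h+1)\subseteq F$.

If $U_\Gamma=0$, then $S_\Gamma$ vanishes outside $\Gamma$. The atom $V_\Gamma$ is nonzero modulo $2^K$ at its center, so its center lies in $\Gamma$. Its weight has valuation at least $k$. By Lemma 3.2(1), it is supported within distance $h$ of its center, hence in $F$.

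In both cases the radius-one ball around the center of $V_\Gamma$ lies in $F$. This proves both assertions. ∎

# E. Correcting a sparse set of errors

We prove Lemma 4.4. We use BCH decoding (Massey, 1969) in the following form. Let $\zeta_u$ be distinct nonzero elements of a finite field of characteristic two. A binary vector $(e_u)$ of weight at most $\sigma$ is determined by the sums $\sum_ue_u\zeta_u^t$ for $0\le t<2\sigma$. It can be computed from them in time polynomial in $\sigma$ and the size of the field.

**The queries.** Put $\sigma=\lfloor7\lambda\rfloor$. By exhaustive search, construct the field $\mathbb F=\mathbb F_2[Y]/(\pi)$ of size $2^{d+1}$ and a generator $\omega$ of $\mathbb F^\times$. For $u\in\{0,1\}^d$, the elements $\zeta_u=\omega^{\sum_ju_j2^{j-1}}$ are distinct. Let $g_{tj}\in\mathbb Z[Y]$ represent $\omega^{t2^{j-1}}$, with coefficients in $\{0,1\}$ and degree at most $d$.

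For the cell with fixed coordinates $z'$, and for $0\le t<2\sigma$, define

$$H_{z',t}(T)=\sum_{u\in\{0,1\}^d}T(u,z')\prod_{j\le d}g_{tj}^{u_j}
=L\Big(\prod_{j\le d}\big(1+(g_{tj}-1)y_j\big)\prod_{j>d}\chi_{z'_j}(y_j)\Big).$$

This is a polynomial in $\mathbb Z[Y]$ of degree at most $d^2$. By Lemma 3.1, its value at an integer costs one query. We query $Y=0,\dots,d^2$.

The denominators in Lagrange interpolation at these points divide $(d^2)!$, and $v((d^2)!)\le d^2$. So the values modulo $2^{K^*+d^2}$ determine the polynomial modulo $2^{K^*}$. By (2), the number of queries is

$$2^{m-d}\cdot2\sigma\,(d^2+1)=O(rd^2).$$

**Decoding.** Write $T\equiv T'+2^K\tau\pmod{2^{K+1}}$, where $T'=T\bmod2^K$ is known and $\tau$ is a binary array. The map $H_{z',t}$ is linear in the array, so

$$H_{z',t}(\tau)\equiv2^{-K}\big(H_{z',t}(T)-H_{z',t}(T')\big)\pmod2.$$

Reducing modulo $\pi$ gives $\sum_u\tau(u,z')\zeta_u^t$.

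The given array supplies a guess $\hat\tau$ that agrees with $\tau$ outside $F$. Subtracting its sums gives the sums of $\tau-\hat\tau$. By (G2), this vector has weight at most $\sigma$ in every cell. BCH decoding recovers it, and hence $\tau$. ∎

# F. Extending and checking blocks

We prove Lemma 4.6. Suppose the output on a block consists of $r$ pairs $(w_i',a_i')$ in the permitted ranges. Let $\Phi$ be the $2^m\times r$ matrix with columns $P(a_i')$. Call the output *usable* if

$$\Phi\beta\not\equiv0\pmod{32}\quad\text{for every }\beta\in\mathbb Z^r\text{ with an odd entry.}\tag{10}$$

We can check this by computing the kernel modulo 32. Outputs of any other form are unusable. Call a block *reliable* if its output is usable and correct.

**Good blocks are reliable.** The output is correct by Proposition 4.5. Suppose that $\sum_i\beta_iP(a_i)\equiv0\pmod{32}$. Modulo 32, $P(a_i)$ is supported in $B(c_i,4)$, so the sum over each cluster vanishes separately. Applying the sum over the cluster of $i$ to $\psi_i^1$ gives $16\beta_i\equiv0\pmod{32}$. Hence every $\beta_i$ is even.

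**A reliable block determines any other variable with $r$ queries.** By (10), $\Phi$ has rank $r$. Run Gaussian elimination on its rows over $\mathbb Q$, always choosing a pivot of least 2-adic valuation among all entries of the remaining rows. Every multiplier then has odd denominator.

Let $z_1,\dots,z_r$ index the pivot rows, and let $M$ be the corresponding submatrix of $\Phi$. Every row of $\Phi$ is a combination of the rows of $M$ with odd denominators. So $M$ also satisfies (10). Factoring out the largest power of two dividing $\beta$, we obtain

$$M\beta\equiv0\pmod{2^{K^*}}\quad\Longrightarrow\quad\beta\equiv0\pmod{2^{K^*-4}}.$$

For a variable $j$ outside the block, query $L(\chi_{z_t}y_j)$ for $t\in[r]$. These values form the vector $M\cdot(w_ia_{ij})_i$. Solving modulo $2^{K^*}$ gives each $w_ia_{ij}$ modulo $2^{K^*-4}$. Since $0\le w_ia_{ij}<2^{2\gamma}$, this determines $a_{ij}$, attached to the correct component.

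**Finding a reliable block.** Say that a block $J$ *confirms* a block $J'$ if both outputs are usable and extending the output of $J$ to the variables of $J'$ reproduces the output of $J'$ up to order. A test costs at most $mr$ queries. If $J$ is reliable, it confirms $J'$ exactly when $J'$ is reliable.

Process the blocks using a stack. Push the next block if the stack is empty or the top block confirms it. Otherwise discard both the next block and the top block. This takes at most $b-1$ tests.

Every discarded pair contains an unreliable block. More than half of the blocks are reliable, so a reliable block remains on the stack. Each block on the stack, other than the bottom one, was confirmed by the block directly below it. Hence the top block is reliable. Extending it to the other $n-m$ variables recovers the mixture with $(n-m)r$ more queries. ∎
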